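# Which Dataset Does Adaptive Data Collection Collect?

Claude

*Autonomous unpublished manuscript*

## Abstract

The UCB-OGD algorithm of Zang et al. (2025) builds a training set by repeatedly annotating data from the source whose loss has the highest upper confidence bound. We ask what this training set looks like. Regret bounds only place its source proportions near the set of least favorable mixtures, which need not be a single point. We prove that on every finite-dimensional convex instance, the proportions converge almost surely to the least favorable mixture $q^\star$ that maximizes $\sum_k\sqrt{q_k}$. This mixture also determines the minimax regret. After division by $\sqrt{T\ln T}$, the regret converges to an explicit multiple of $\sum_k\sqrt{q^\star_k}-(\max_kq^\star_k)^{-1/2}$. The logarithmic factor is therefore incurred on fixed instances, and the source annotated most is the one served worst. For strongly convex losses, we show that $\epsilon$-greedy selection, despite its weaker $\tilde O(T^{2/3})$ guarantee, has asymptotically smaller regret on almost every instance in which more than one source matters. The limit laws extend to runs that converge to a nondegenerate local minimum of non-convex losses.

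## 1. Introduction

An annotated dataset often outlives the model for which it was collected. It is shared, inspected, and used to train other models. When a learning algorithm decides which data to annotate, the composition of the dataset is thus one of its main outputs.

Consider the application that motivates Zang et al. (2025), in which several cameras watch an intersection and one detector must work on all of them. Their UCB-OGD algorithm combines upper-confidence-bound (UCB) selection of a camera with online gradient descent (OGD). If the views overlap, many divisions of the annotation budget can support the same optimal detector. A regret bound does not say which division will be produced, or whether two runs will produce the same one. Zang et al. plot the division in one experiment (their Figure 1(c)) and use its long-run value in their Remark 3.2, but they do not identify it or show that it exists.

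In this paper, we show that the limit exists and compute it. We then use it to find the exact regret of UCB-OGD and to compare the algorithm with its $\epsilon$-greedy variant, Eps-OGD.

### 1.1. Related Work

**Adaptive Sampling for Robust Learning.** Sampling from the worst group was analyzed by Abernethy et al. (2022). Shekhar et al. (2021) studied an optimistic rule under monotonicity assumptions that make the optimal mixture unique. Zang et al. (2025) give regret bounds of $O(\sqrt{KT\ln T})$ for UCB-OGD and $O(T^{2/3}(K\ln T)^{1/3})$ for Eps-OGD, taking a generalization bound as given. Zang et al. (2026) treat a version without stored data. Near-optimal worst-case rates for the underlying problem are known (Haghtalab et al., 2022; Soma et al., 2022), as are improvements under sparsity (Nguyen et al., 2024). These works do not determine which optimal mixture is collected or the leading constant of the regret.

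**Arm Counts of UCB.** The closest results concern bandits with fixed arm means. Kalvit & Zeevi (2021) proved that UCB divides its pulls equally among tied optimal arms. Khamaru & Zhang (2024) and Han et al. (2024) obtained deterministic equivalents for the counts, and the latter also cover gaps that shrink with $T$. Fixed means correspond to losses that do not depend on the model. In that case, our theorems reduce to the equal split and the logarithmic counts. In our setting, the means move with a model trained on the same samples, and the limit is generally not uniform. For a UCB algorithm in matrix games, Maiti et al. (2023) construct a game and an opponent that force $\Omega(\sqrt{T\ln T})$ regret. Our regret formula holds on every convex instance.

**Selection Among Optimal Mixtures.** The selection frequencies of subgradient methods are known to approach the *set* of dual solutions (Nesterov, 2009). An explicit vanishing regularizer can single out one solution (Cominetti & San Martín, 1994). The function $\sum_k\sqrt{q_k}$ is, up to an affine map, the Tsallis entropy used to regularize bandit algorithms (Audibert & Bubeck, 2009; Zimmert & Seldin, 2021). It also appears in the usual upper bound on a sum of confidence radii. Our main step is a matching lower bound, which forces UCB to maximize it.

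### 1.2. Contributions

- We identify the almost-sure limit of the source proportions, without smoothness or uniqueness assumptions. We also give a finite-time guarantee and exact counts for rarely sampled sources.
- We determine the leading constant of the minimax regret on every convex instance.
- We show that the ordering suggested by the known bounds for UCB-OGD and Eps-OGD is generically reversed for strongly convex losses.
- We extend the limit laws to non-convex losses at nondegenerate local minima.

## 2. Problem Statement

**Notations.** There are $K$ sources with distributions $\mathcal D_1,\dots,\mathcal D_K$ and expected losses $\mu_k(\theta):=\mathbb E_{X\sim\mathcal D_k}[\ell(\theta,X)]$. In round $t$, the algorithm holds a model $\theta_t\in\Theta$, selects a source $k_t$, and stores $M$ new samples from it. Let $n_k(t)$ count the selections of source $k$ up to round $t$. Let $\hat\mu_{k,t}$ be the empirical loss on its $Mn_k(t)$ samples. The *composition* of the dataset is $p_T:=(n_k(T)/T)_{k\le K}$.

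**Optimization Objective.** Let $f:=\max_k\mu_k$ and $v:=\min_\Theta f$. The minimax regret is
$$R_T:=\sum_{t=1}^T\big(f(\theta_t)-v\big).$$

**Assumption 2.1** (Bounded Lipschitz Loss). The set $\Theta\subset\mathbb R^d$ is compact and convex with diameter $D$. Each $\ell(\cdot,X)$ takes values in $[0,C]$ and has a (sub)gradient $\nabla\ell(\theta,X)$ of norm at most $L$ at every $\theta\in\Theta$.

**Assumption 2.2** (IID Sampling). The sources provide independent i.i.d. streams.

**Assumption 2.3** (Convexity). Each $\ell(\cdot,X)$ is convex.

These assumptions hold throughout, except that Theorem 3.7 drops convexity. Unlike Zang et al., we impose convexity and the Lipschitz bound on individual losses, and we keep the iterates bounded by projection. In return, we assume nothing about generalization.

**Least Favorable Mixtures.** For a probability vector $q$, define
$$G(q):=\min_{\theta\in\Theta}\sum_kq_k\mu_k(\theta),\qquad \Psi(q):=\sum_k\sqrt{q_k}.$$
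The function $G$ is continuous and concave, and $\max_qG(q)=v$ by the minimax theorem. Hence the set $Q:=\{q:G(q)=v\}$ of least favorable mixtures is nonempty, compact and convex.

**Definition 2.4** (Tsallis Center). The Tsallis center $q^\star$ is the unique maximizer of the strictly concave function $\Psi$ on $Q$. We write
$$I:=\{k:q^\star_k>0\},\qquad S:=\Psi(q^\star),\qquad \kappa:=S-(\max_kq_k^\star)^{-1/2}.$$

The square root has infinite slope at zero, so $I$ contains the support of every $q\in Q$. Also, $S$ is the $q^\star$-average of the numbers $(q_k^\star)^{-1/2}$ over $I$. Thus $\kappa\ge0$, with equality exactly when $q^\star$ is uniform on $I$.

## 3. Algorithms and Main Results

We recall the two algorithms of Zang et al. (2025). Both start here by selecting each source once. After storing the new samples in round $t$, they draw a uniformly random batch from the stored samples of source $k_t$ and compute its average subgradient $g_t$ at $\theta_t$. They then set
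$$\theta_{t+1}:=\Pi_\Theta(\theta_t-\eta_tg_t),\qquad\eta_t:=1/(2L\sqrt t).$$

**UCB Selection.** Fix $\alpha\ge1/2$. For $t>K$, UCB-OGD selects any source attaining
$$U_t:=\max_k\big\{\hat\mu_{k,t-1}(\theta_t)+r_{k,t}\big\},\qquad r_{k,t}:=\frac{\beta_t}{\sqrt{n_k(t-1)}},\qquad\beta_t:=C\sqrt{\frac{\alpha\ln t}{2M}}.$$

**Decaying $\epsilon$-Greedy Selection.** Eps-OGD selects a uniformly random source with probability $\epsilon_t:=\min\{1,\frac12(\alpha K\ln t/(2M(t-1)))^{1/3}\}$. Otherwise it maximizes $\hat\mu_{k,t-1}(\theta_t)$.

Write $\rho_t:=\beta_t/\sqrt t$ and $W_T:=\beta_T\sqrt T$, so that $\sum_{t\le T}\rho_t=(2+o(1))W_T$. All limits are taken with the instance fixed. The following two theorems are our main results.

**Theorem 3.1** (Limit Composition). *Under UCB-OGD, $p_T\to q^\star$ almost surely.*

**Theorem 3.2** (Exact Minimax Regret). *Under UCB-OGD, almost surely,*
$$\sum_{t\le T}\Big|\mu_k(\theta_t)-v-\rho_t\big(S-(q_k^\star)^{-1/2}\big)\Big|=o(W_T)\quad\text{for every }k\in I,\tag{1}$$
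*and*
$$\lim_{T\to\infty}\frac{R_T}{\sqrt{T\ln T}}=\kappa\,C\sqrt{\frac{2\alpha}{M}}.\tag{2}$$
*If $\alpha>1/2$, then (2) also holds with $\mathbb E[R_T]$ in place of $R_T$.*

Equation (1) explains where the regret comes from. Training equalizes the upper confidence bounds of the sources in $I$. The source with the most data has the smallest radius, so it is left with the largest loss.

*Remark* 3.3. The limit $q^\star$ does not depend on $\theta_1$, $\alpha$, $M$ or tie-breaking. The almost-sure statements also hold if OGD is replaced by any update rule that almost surely satisfies $\sum_{t\le T}\mu_{k_t}(\theta_t)\le TG(p_T)+o(W_T)$. This is the only property of OGD that their proofs use.

The next result is a finite-time counterpart of Theorem 3.1. It says that the composition is nearly least favorable, and nearly as spread out as any least favorable mixture.

**Proposition 3.4** (Finite-Time Guarantee). *There is a constant $c$, depending only on $C,L,D,M$, with the following property. For $\delta\in(0,1)$, let*
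$$\zeta_T:=c\sqrt{\Big(1+\frac{d+\ln(K/\delta)}{\alpha}\Big)\frac{\ln\ln T}{\ln T}}.$$
*With probability at least $1-\delta$, for all $T\ge\max\{16,K^2\ln T\}$ with $\zeta_T\le1/2$, UCB-OGD satisfies*
$$G(p_T)\ge v-c\sqrt{\alpha K\ln T/T},\qquad\Psi(p_T)\ge(1-\zeta_T)S.$$

Sources outside $I$ receive a vanishing share of the budget. When $f$ has a unique minimizer $\theta^\star$, their counts are governed by the slacks $\Delta_k:=v-\mu_k(\theta^\star)$. Note that $\Delta_k=0$ for $k\in I$, because $\sum_kq_k^\star\mu_k(\theta^\star)\ge v$.

**Theorem 3.5** (Rare Sources). *Suppose $\theta^\star$ is unique. Under UCB-OGD, almost surely, $\theta_t\to\theta^\star$ and*
$$\frac{Mn_k(T)}{\ln T}\to\frac{\alpha C^2}{2\Delta_k^2}\in(0,\infty]\quad\text{for every }k.$$

We now compare the two algorithms. Call an instance *regular* if $Q=\{q^\star\}$ and $\Delta_k>0$ for every $k\notin I$.

**Theorem 3.6** (Reversed Ordering). *Let every $\mu_k$ be strongly convex.*

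*(a) On a regular instance, Eps-OGD has $R_T=O(\sqrt{T\ln\ln T})$ almost surely.*

*(b) Add a constant $b_k$ to the loss of source $k$. For Lebesgue-almost every $b\in[0,1]^K$, the resulting instance is regular, and either $|I|=1$ or, almost surely,*
$$R_T(\text{Eps-OGD})\,/\,R_T(\text{UCB-OGD})\to0.$$

Finally, we identify the long-run weights in Remark 3.2 of Zang et al. when the iterates converge to a nondegenerate local minimum.

**Theorem 3.7** (Non-Convex Losses). *Drop Assumption 2.3. Suppose that $\nabla\ell(\cdot,X)$ is Lipschitz uniformly in $X$ and that each $\mu_k$ is $C^2$. Fix an interior point $\theta^\star$, put $a_k:=\nabla\mu_k(\theta^\star)$ and $H_k:=\nabla^2\mu_k(\theta^\star)$, and redefine*
$$v:=f(\theta^\star),\quad I:=\{k:\mu_k(\theta^\star)=v\},\quad Q:=\Big\{\text{probability vectors }q\text{ on }I:\sum_kq_ka_k=0\Big\}.$$
*Let $V:=\operatorname{span}\{a_k:k\in I\}$. Assume that some $q\in Q$ has support $I$, and that $\sum_kq_kH_k$ is positive definite on $V^\perp$ for every $q\in Q$. Define $q^\star$, $S$ and $\kappa$ from this $Q$. Then, under UCB-OGD, almost surely on the event $\{\theta_t\to\theta^\star\}$, we have $p_T\to q^\star$, and (1) and (2) hold.*

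## 4. Proof of Main Results (Theorems 3.1 and 3.2)

We estimate $\sum_t(U_t-v)$ from both sides. The upper bound increases with $\Psi(p_T)$, whereas the lower bound decreases with $\Psi(p_t)$. The two are compatible only at the Tsallis center. Sums involving $U_t$ or $r_{k,t}$ start at $t=K+1$, and asymptotic statements hold almost surely.

Let $\lambda_t:=\ln\ln(t+16)$ and $\Phi_T:=\sum_k\sqrt{n_k(T)}=\sqrt T\,\Psi(p_T)$. Then $\sqrt T\le\Phi_T\le\sqrt{KT}$. The following lemma accounts for the reuse of samples and is proved in Appendix A.1.

**Lemma 4.1** (Uniform Deviations). *For either algorithm there is a random variable $B$, at most $c\sqrt{d+\ln(K/\delta)}$ with probability at least $1-\delta$ for each $\delta\in(0,1)$, such that for all $\theta\in\Theta$,*
$$|\hat\mu_{k,t}(\theta)-\mu_k(\theta)|\le B\sqrt{\lambda_n/n}\quad\text{whenever }n=n_k(t)\ge1,\tag{3}$$
$$\sum_{t=s+1}^T\big(\mu_{k_t}(\theta_t)-\mu_{k_t}(\theta)\big)\le B\sqrt{\lambda_T}\,\Phi_T\quad\text{for }0\le s<T.\tag{4}$$
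*Here $c$ depends only on $C,L,D,M$.*

Put $\gamma_t:=B\sqrt{\lambda_t}/\beta_t$, which tends to zero. By (3) and the selection rule, for every $k$,
$$\mu_k(\theta_t)+(1-\gamma_t)r_{k,t}\le U_t\le\mu_{k_t}(\theta_t)+(1+\gamma_t)r_{k_t,t}.\tag{5}$$
In particular, $U_t\ge f(\theta_t)\ge v$ for all large $t$.

**Lemma 4.2** (Index Upper Bound).
$$\sum_{t\le T}(U_t-v)\le2W_T\Psi(p_T)-T\big(v-G(p_T)\big)+o(W_T).\tag{6}$$

*Proof.* Grouping rounds by source gives $\sum_tn_{k_t}(t-1)^{-1/2}\le2\Phi_T$. Therefore
$$\sum_{t\le T}(1+\gamma_t)r_{k_t,t}\le2\big(\beta_T+B\sqrt{\lambda_T}\big)\Phi_T=2W_T\Psi(p_T)+o(W_T).\tag{7}$$
Optimizing over $\theta$ in (4) gives $\sum_{t\le T}\mu_{k_t}(\theta_t)\le TG(p_T)+o(W_T)$. Now sum the second inequality of (5). $\square$

**Lemma 4.3** (Index Lower Bound). *Every limit point of $p_T$ lies in $Q$, and $U_t-v\ge(S-o(1))\rho_t$.*

*Proof.* The left side of (6) is bounded below, so $v-G(p_T)=O(W_T/T)\to0$. This proves the first claim. It follows that $\limsup_T\Psi(p_T)\le S$.

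Define
$$A_t:=\sum_kq_k^\star\mu_k(\theta_t)-v,\qquad s_{k,t}:=U_t-\mu_k(\theta_t)-(1-\gamma_t)r_{k,t}.$$
We have $A_t\ge0$ because $q^\star\in Q$, and $s_{k,t}\ge0$ by (5). Averaging the definition of $s_{k,t}$ gives
$$U_t-v=A_t+\sum_kq^\star_ks_{k,t}+(1-\gamma_t)\sum_kq^\star_kr_{k,t}.\tag{8}$$
By Cauchy–Schwarz, $S^2\le\big(\sum_kq_k^\star/\sqrt{n_k}\big)\big(\sum_k\sqrt{n_k}\big)$ for any positive numbers $n_k$. Thus
$$\sum_kq_k^\star r_{k,t}\ge\beta_tS^2/\Phi_{t-1}.\tag{9}$$
Since $\Phi_{t-1}\le(S+o(1))\sqrt t$, the second claim follows. $\square$

**Proof of Theorem 3.1.** Summing Lemma 4.3 and comparing with (6), we obtain
$$2SW_T\le2\Psi(p_T)W_T+o(W_T).$$
Every limit point $q$ of $p_T$ therefore lies in $Q$ and satisfies $\Psi(q)\ge S$. The only such point is $q^\star$. $\square$

**Proof of Theorem 3.2.** Write $u_t\approx u'_t$ if $\sum_{t\le T}|u_t-u'_t|=o(W_T)$. By Theorem 3.1,
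$$r_{k,t}=\big((q_k^\star)^{-1/2}+o(1)\big)\rho_t\quad\text{for }k\in I.$$
The last term of (8) is thus $(S+o(1))\rho_t$, and it sums to $(2S+o(1))W_T$. By (6), the sum of the left side of (8) is at most $(2S+o(1))W_T$.

The other terms of (8) are nonnegative, so $A_t\approx0$ and $s_{k,t}\approx0$ for $k\in I$. Consequently $U_t-v\approx S\rho_t$. Substituting into the definition of $s_{k,t}$ proves (1).

Let $j$ maximize $q^\star_j$. For large $t$, (5) gives
$$\mu_j(\theta_t)-v\le f(\theta_t)-v\le U_t-v-(1-\gamma_t)\min_kr_{k,t}.$$
Here $\min_kr_{k,t}=((q_j^\star)^{-1/2}+o(1))\rho_t$, so both outer expressions are $\approx\kappa\rho_t$. Hence $R_T=(2\kappa+o(1))W_T$, which is (2). Appendix A.1 proves convergence of the expectations. $\square$

## 5. Examples

**An Asymmetric Center.** Let $\Theta=[-1,1]$, and let three noiseless sources have losses $1+a_k\theta$ with $a=(-17,32,81)/81$. Then $Q=\{q:\sum_kq_ka_k=0\}$ is a segment, on which $q_2$ ranges from $0$ to $17/49$. The point $(36,9,4)/49$ lies in $Q$, and its inverse square roots are an affine function of $a_k$. This is the Lagrange condition for maximizing $\Psi$. UCB-OGD therefore collects data in the ratio $36:9:4$, and $\kappa=17/42$.

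**The Full Factor $\sqrt{K\ln T}$.** On the same domain, let $u=K^{-1/3}$. Give source 1 the loss $1+(1-u)\theta$ and every other source the loss $1-u\theta$. Then $Q=\{q:q_1=u\}$, and $q^\star$ splits the remaining mass equally. Thus
$$\kappa=\sqrt u+\sqrt{(K-1)(1-u)}-1/\sqrt u=\sqrt K-O(K^{1/6}).$$
The order $\sqrt{KT\ln T}$ is attained on a noiseless one-dimensional instance that does not depend on $T$.

**No Deterministic Limit for Eps-OGD.** Theorem 3.1 fails for Eps-OGD, through an instability familiar from bandit inference (Zhang et al., 2020). Take two identical sources whose losses are uniform on $[0,1]$ and independent of $\theta$. By symmetry, a deterministic limit in probability would be $(1/2,1/2)$. By Donsker's theorem, with probability bounded away from zero, the first running mean stays above $1/2$ and the second stays below it for all batch counts in $[T/4,2T]$. If also $p_T$ is near $(1/2,1/2)$, every greedy round in $(T,2T]$ selects source 1. Then $p_{2T}$ is near $(3/4,1/4)$, a contradiction.

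## 6. Conclusions and Future Work

Among all least favorable mixtures, UCB-OGD collects the one of largest Tsallis entropy. That mixture determines the leading term of the regret and shows which source bears it.

Three limitations remain. The error term in Proposition 3.4 decays only logarithmically, so the limits may be approached slowly. Theorem 3.7 assumes that the iterates converge. Finally, for a source with $\Delta_k=0$ and $q_k^\star=0$, we show only that its count is $\omega(\ln T)$ and $o(T)$.

## A. Proofs

### A.1. Proof of Lemma 4.1 and Convergence in Expectation

*Proof of (3).* For the stream of source $k$, let
$$Z_m:=\sup_\theta\Big|\sum_{i\le m}\big(\ell(\theta,X_i)-\mu_k(\theta)\big)\Big|.$$
The loss class has sup-norm covering numbers at most $(1+2LD/\varepsilon)^d$, so Dudley's entropy bound gives $\mathbb EZ_m\le c\sqrt{dm}$. The sequence $Z_m$ is a submartingale, and bounded differences give $\mathbb Ee^{u(Z_N-\mathbb EZ_N)}\le e^{u^2NC^2/8}$. By Doob's inequality, for $x>0$,
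$$\Pr\Big[\max_{m\le N}Z_m\ge(c\sqrt d+x)\sqrt N\Big]\le e^{-2x^2/C^2}.\tag{10}$$
Apply this to every source and every $N=2^j$, with failure probability $\delta/(4K(j+1)^2)$. This bounds the smallest constant $B$ for which (3) holds, outside an event of probability $\delta/2$. Convexity was not used.

*Proof of (4).* A martingale $Y_t$ in $\mathbb R^d$, started at zero and with increments of norm at most $h$, satisfies $\Pr[\max_{t\le N}\|Y_t\|\ge xh\sqrt N]\le2e^{-x^2/2}$ (Pinelis, 1994). The same union bound shows that, with probability at least $1-\delta/4$,
$$\|Y_T\|\le ch\sqrt{T(\lambda_T+\ln(1/\delta))}\quad\text{for all }T.\tag{11}$$

Let $\xi_t$ be $g_t$ minus its conditional mean just before the training batch is drawn. Then $\xi_t$ is a martingale difference of norm at most $2L$, and $g_t-\xi_t$ is a subgradient of $\hat\mu_{k_t,t}$ at $\theta_t$. The usual OGD telescoping gives
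$$\sum_{t=s+1}^T\langle g_t,\theta_t-\theta\rangle\le\frac{D^2}{2\eta_T}+\frac{L^2}2\sum_{t\le T}\eta_t\le L(D^2+1)\sqrt T.$$
Applying (11) to $\sum\xi_t$ and $\sum\langle\xi_t,\theta_t-\theta_1\rangle$ controls $\sum_{t=s+1}^T\langle\xi_t,\theta_t-\theta\rangle$ uniformly in $s$ and $\theta$. By convexity, we obtain (4) for the empirical losses. By (3), replacing them with expected losses costs at most $2B\sqrt{\lambda_T}\sum_tn_{k_t}(t)^{-1/2}\le4B\sqrt{\lambda_T}\Phi_T$. Enlarging $B$ completes the proof. $\square$

*Convergence in expectation in Theorem 3.2.* Let $N_T$ count the rounds $K<t\le T$ in which $\sup_\theta|\hat\mu_{k,t-1}-\mu_k|>r_{k,t}$ for some $k$. In such a round, some source has $Z_m>C\sqrt{\alpha m\ln t/2}$ for some $m\le Mt$.

Choose $a>1$ with $\alpha/a>1/2$, and cover $[1,Mt]$ by $O(\ln t)$ intervals of ratio $a$. Applying (10) on each shows that this event has probability at most $t^{-\alpha/a+o(1)}$. Hence $\mathbb EN_T=o(\sqrt T)$.

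In all other rounds after the first $K$, we have $f(\theta_t)\le\mu_{k_t}(\theta_t)+2r_{k_t,t}$. Using (4) at a minimizer of $f$,
$$0\le R_T\le C(K+N_T)+\big(4\beta_T+B\sqrt{\lambda_T}\big)\sqrt{KT}.$$
Since $\mathbb EB<\infty$, the ratios $R_T/W_T$ are uniformly integrable. $\square$

### A.2. Proof of Proposition 3.4

Work on the event where $B$ obeys the bound of Lemma 4.1. Put $\bar B:=B\sqrt{\lambda_T}=\gamma_T\beta_T$. Choosing $c$ large ensures $\gamma_T\le\zeta_T/5$.

For $\max\{K,T^{1/4}\}<t\le T$, we have $\beta_t\ge\beta_T/2\ge\bar B$, and hence $U_t\ge v$. Summing (5) and using (4) gives
$$T\big(v-G(p_T)\big)\le C\max\{K,T^{1/4}\}+(2\beta_T+3\bar B)\sqrt{KT}.$$
This proves the first claim.

For the second, we may assume $\Phi_T<S\sqrt T$. Let $\tau:=\lceil T/\ln T\rceil\ge\max\{K^2,T^{1/4}\}$. Let $s$ be the last $t\in[\tau,T]$ with $\Phi_t\ge S\sqrt t$, or $s:=\tau$ if there is none. In either case,
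$$\Phi_s\ge S(\sqrt s-\sqrt\tau).$$
For $s<t\le T$, we have $\Phi_{t-1}\le\Phi_t<S\sqrt t$. Thus (8) and (9) give $U_t-v\ge(\beta_\tau-\bar B)S/\sqrt t$.

Sum this over $s<t\le T$, and bound the sum from above by (5) and by (4) at a minimizer of $f$. Since $\sum_{n=a}^{a'-1}n^{-1/2}\le1+2(\sqrt{a'}-\sqrt a)$ for $1\le a\le a'$, we get
$$(\beta_\tau-\bar B)S(2\sqrt T-2\sqrt s-1)\le\bar B\Phi_T+(\beta_T+\bar B)(2\Phi_T-2\Phi_s+K).$$
Set $\omega:=(\beta_\tau-\bar B)/(\beta_T+\bar B)\in[0,1]$. Rearranging, with $1\le S\le K\le\sqrt\tau$, yields
$$\Psi(p_T)/S\ge\omega-\gamma_T/2-2\sqrt{\tau/T}.$$
Finally, $1-\omega\le2\gamma_T+\ln\ln T/\ln T$ and $\tau/T\le2/\ln T$. For large enough $c$, the right side is at least $1-\zeta_T$. $\square$

### A.3. Proof of Theorem 3.5

From now on, $x_t:=\theta_t-\theta^\star$, and $E_t$ is the indicator that Eps-OGD explores in round $t$. The next lemma is a stochastic approximation argument in the style of Kushner & Clark (1978).

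**Lemma A.1** (Last Iterate). *If $\theta^\star$ is the unique minimizer of $f$, then $x_t\to0$ almost surely under either algorithm.*

*Proof.* Let $e_t:=\sup_\theta|\hat\mu_{k_t,t}-\mu_{k_t}|$. Convexity and $\mu_{k_t}(\theta^\star)\le v$ give
$$\|x_{t+1}\|^2\le\|x_t\|^2-2\eta_t\big(f(\theta_t)-v-w_t\big),$$
where
$$w_t:=f(\theta_t)-\mu_{k_t}(\theta_t)+2e_t+\eta_tL^2/2-\langle\xi_t,x_t\rangle.$$
Call a sequence $u_t$ *negligible* if, for every $a>0$,
$$\limsup_{t\to\infty}\,\sup_{t'\ge t}\sum_{i=t}^{t'}\eta_i(u_i-a)\le0.$$
This property is preserved by sums and by passing to eventually smaller sequences. It holds in each of the following cases.

- The sequence tends to zero.
- We have $\sum\eta_tu_t^2<\infty$. This suffices because $u-a\le u^2/(4a)$.
- The sequence is a martingale difference bounded by $h$. By Hoeffding's lemma and Ville's inequality, the supremum exceeds $y>0$ with probability at most $\exp(-2ay/(h^2\eta_t))$. This is summable in $t$.

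Under UCB-OGD, eventually $f(\theta_t)-\mu_{k_t}(\theta_t)+2e_t\le4r_{k_t,t}$. Since $\eta_t\beta_t^2=O(t^{-1/4})$ and $t>n_{k_t}(t-1)$, we have $\sum_t\eta_tr_{k_t,t}^2=O(K\sum_nn^{-5/4})<\infty$.

Under Eps-OGD, every $n_k(t)$ tends to infinity because $\sum\epsilon_t=\infty$. By (3), all estimation errors vanish, and
$$f(\theta_t)-\mu_{k_t}(\theta_t)\le CE_t+o(1)=C(E_t-\epsilon_t)+o(1).\tag{12}$$
Thus $w_t$ is negligible in both cases.

Fix $y>0$. By compactness, there is $a>0$ such that $f-v\ge2a$ wherever $\|\theta-\theta^\star\|^2\ge y$. Along any run of rounds $t,\dots,t'$ in that region,
$$\|x_{t'+1}\|^2\le\|x_t\|^2-2a\sum_{i=t}^{t'}\eta_i+o(1),$$
uniformly in $t'$ as $t\to\infty$. No run is infinite, since $\sum\eta_i=\infty$. Each late maximal run starts with $\|x_t\|^2\le y+o(1)$. Hence $\limsup\|x_t\|^2\le y$, and $y$ was arbitrary. $\square$

*Proof of Theorem 3.5.* Suppose $\Delta_k>0$. Whenever $k$ is selected at a late round, (5) and $U_t\ge v$ give $r_{k,t}\ge\Delta_k-o(1)$. Therefore $\limsup n_k(T)/\beta_T^2\le\Delta_k^{-2}$.

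Conversely, by (6) there is a round $t\in[T/2,T]$ with $U_t\le v+o(1)$. At that round, (5) gives $r_{k,t}\le\Delta_k+o(1)$ for every $k$. Since $\beta_t/\beta_T\to1$, we get $\liminf n_k(T)/\beta_T^2\ge\Delta_k^{-2}$. $\square$

### A.4. Proof of Theorem 3.6

*(a)* By (4) and (12), $TG(p_T)\ge Tv-o(T)$. Since $Q=\{q^\star\}$, it follows that $p_T\to q^\star$. The sources in $I$ therefore have estimation errors $O(\sqrt{\lambda_t/t})$.

By Lemma A.1 and regularity, the true worst source and the empirical worst source both lie in $I$ for all large $t$. Hence
$$f(\theta_t)-v\le\mu_{k_t}(\theta_t)-\mu_{k_t}(\theta^\star)+O\big(\sqrt{\lambda_t/t}\big)+2LE_t\|x_t\|.$$
In greedy rounds this follows from the estimation bound. In exploration rounds it follows because $f$ and $\mu_{k_t}$ are $L$-Lipschitz.

Sum over $t$, use (4), and apply (11) to $\sum(E_t-\epsilon_t)\|x_t\|$. With $\sigma$ the strong convexity constant,
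$$R_T\le O\big(\sqrt{T\lambda_T}\big)+2L\sum_{t\le T}\epsilon_t\|x_t\|\le O\big(\sqrt{T\lambda_T}\big)+\frac\sigma4\sum_{t\le T}\|x_t\|^2+\frac{4L^2}\sigma\sum_{t\le T}\epsilon_t^2.$$
The middle term is at most $R_T/2$, because $f(\theta_t)-v\ge\sigma\|x_t\|^2/2$. The last term is $O(T^{1/3}\ln^{2/3}T)$. This proves (a).

*(b)* We exclude three null sets of shifts.

1. The value $v(b)=\max_q\{G(q)+\langle q,b\rangle\}$ is convex, and every $q\in Q(b)$ is a subgradient at $b$. So $Q(b)$ is a singleton wherever $v$ is differentiable, which is almost everywhere.
2. Suppose $q_k^\star=0$. Deleting source $k$ leaves the value unchanged, since $q^\star$ still certifies it. By strong convexity, the minimizer is also unchanged. The value and minimizer of the reduced problem are continuous functions of $(b_j)_{j\ne k}$. Thus the further condition $\Delta_k=0$ places $b$ on the graph of a continuous function.
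3. Suppose $q^\star$ is uniform on a set $J$ containing $i\ne j$. Then $\theta^\star$ is the unique minimizer $\theta_J$ of $\sum_{k\in J}\mu_k$, which does not depend on $b$. The equation $\mu_i(\theta_J)+b_i=\mu_j(\theta_J)+b_j$ places $b$ on one of finitely many hyperplanes.

Outside these sets, the instance is regular, and $\kappa>0$ unless $|I|=1$. Now combine (a) with (2). $\square$

### A.5. Proof of Theorem 3.7

Work on $\{x_t\to0\}$, and put $\Gamma_T:=W_T+\sum_{t\le T}\|x_t\|^2$. Equations (3), (5) and (7)–(9) do not use convexity. The proof of (3) also applies to each partial derivative of $\ell$, so
$$g_t=\nabla\mu_{k_t}(\theta_t)+\xi_t+\nu_t,\qquad\sum_{t\le T}\|\nu_t\|=o(W_T).\tag{13}$$
By (11), sums of $\xi_t$ against bounded predictable weights are $o(W_T)$.

**Step 1: Limit points.** By (5), a source outside $I$ is selected at a late round only if its radius is bounded away from zero. Such rounds number $O(\ln T)$, and we absorb them into the error terms.

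The projection is eventually inactive, so $g_t=(x_t-x_{t+1})/\eta_t$ and
$$2\langle g_t,x_t\rangle=\big(\|x_t\|^2-\|x_{t+1}\|^2\big)/\eta_t+\eta_t\|g_t\|^2.$$
Summation by parts gives
$$\sum_{t\le T}g_t=O(\sqrt T),\qquad\sum_{t\le T}\langle g_t,x_t\rangle=O(\sqrt T).\tag{14}$$
The first estimate and (13) imply $\sum_k(p_T)_ka_k\to0$. Every limit point of $p_T$ thus lies in $Q$, and $\limsup\Psi(p_T)\le S$.

**Step 2: Upper bound.** For $k\in I$, Taylor's formula gives
$$\mu_k(\theta_t)-v=\langle\nabla\mu_k(\theta_t),x_t\rangle-\tfrac12x_t^\top H_kx_t+o(\|x_t\|^2).$$
Combining this with (5), (7), (13) and (14), we obtain
$$\sum_{t\le T}(U_t-v)\le2W_T\Psi(p_T)-\frac12\sum_{t\le T}x_t^\top H_{k_t}x_t+o(\Gamma_T).\tag{15}$$

Let $y_t$ be the projection of $x_t$ onto $V$. The center $q^\star$ has support $I$ and satisfies $\sum_kq_k^\star a_k=0$. Hence $\max_{k\in I}\langle a_k,y\rangle>0$ for nonzero $y\in V$, and by compactness this maximum is at least $c\|y\|$ for some $c>0$. It follows that eventually $c\|y_t\|\le U_t-v+O(\|x_t\|^2)$. By (15),
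$$\sum_{t\le T}\|y_t\|=O(\Gamma_T),\qquad\sum_{t\le T}\|y_t\|\,\|x_t\|=o(\Gamma_T).\tag{16}$$

**Step 3: The curvature term.** The individual $H_k$ may be indefinite. We claim nevertheless that
$$\sum_{t\le T}x_t^\top H_{k_t}x_t\ge-o(\Gamma_T).\tag{17}$$
For a unit vector $u\in V^\perp$, linear programming duality gives
$$\max_{z\in V}\min_{k\in I}\big\{u^\top H_ku+\langle a_k,z\rangle\big\}=\min_{q\in Q}\sum_kq_ku^\top H_ku>0.$$
A maximizing $z$ keeps these quantities positive for nearby $u$, and the condition is convex in $z$. A partition of unity therefore gives a smooth $V$-valued choice $z(u)$ on the unit sphere of $V^\perp$. Extend it by $z(su):=s^2z(u)$ for $s\ge0$, with $z(0):=0$. Then $\|z(u)\|=O(\|u\|^2)$, the derivative of $z$ is $O(\|u\|)$, and
$$u^\top H_ku\ge-\langle a_k,z(u)\rangle\quad\text{for all }u\in V^\perp,\ k\in I.$$

Set $z_t:=z(x_t-y_t)$. By (13) and (16), the left side of (17) is at least $-\sum_t\langle g_t,z_t\rangle-o(\Gamma_T)$. Since $z_t\in V$, summation by parts gives
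$$\sum_{t\le T}\langle g_t,z_t\rangle=\sum_{2\le t\le T}\Big\langle y_t,\frac{z_t}{\eta_t}-\frac{z_{t-1}}{\eta_{t-1}}\Big\rangle-\frac{\langle y_{T+1},z_T\rangle}{\eta_T}+O(1).$$
The differences in the sum tend to zero, so the sum is $o(\Gamma_T)$ by (16).

The boundary term is $O(1+\|y_T\|\|x_T\|^2/\eta_T)$. The increments of $\|y_t\|^2/\eta_t$ are $O(\|y_t\|+\eta_t)$, so $\|y_T\|^2/\eta_T=O(\Gamma_T)$. The increments of $\|x_t\|^4/\eta_t$ are $O(\|x_t\|^3+\eta_t)$, so $\|x_T\|^4/\eta_T=o(\Gamma_T)$. The geometric mean of these two quantities is $o(\Gamma_T)$, which proves (17).

**Step 4: Conclusion.** The matrix $\sum_kq_k^\star H_k$ is positive definite on $V^\perp$. Hence, for some $c'>0$, eventually $A_t\ge c'\|x_t\|^2-O(\|y_t\|\|x_t\|)$. Sum (8), and apply (9), Step 1 and (15)–(17):
$$2SW_T+c'\sum_{t\le T}\|x_t\|^2\le2\Psi(p_T)W_T+o(\Gamma_T).$$
Since $\limsup\Psi(p_T)\le S$, we get $\sum_{t\le T}\|x_t\|^2=o(W_T)$, and then $\Psi(p_T)\to S$. Thus $p_T\to q^\star$.

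Moreover, $A_t\approx0$, and (15) gives $\sum_{t\le T}(U_t-v)\le(2S+o(1))W_T$. With these two facts, the proof of (1) and (2) in Section 4 applies. $\square$
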